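# The Cost of Reducing the Bundle Radius in Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that the number of evaluations which a randomized algorithm needs, in the worst case over all dimensions, to find a $(\delta,\varepsilon)$-stationary point of an $L$-Lipschitz function with initial optimality gap $\Delta$ is of order

$$\frac{\Delta L^2}{\delta\varepsilon^3}\,\exp\Big\{-\Theta\Big(\frac{\varepsilon}{L}\sqrt{\ln\big(2+\Delta/L\delta\big)}\Big)\Big\},$$

provided that $\varepsilon$ is at most a small absolute multiple of $\min\{L,\Delta/\delta\}$. In particular, when the other parameters are fixed, the cost is $o(1/\delta)$ as the bundle radius $\delta$ tends to zero, but it is not bounded by any smaller power of $1/\delta$. The upper bound is attained by an algorithm model in which steps are doubled at random, on all scales. The lower bound applies to every randomized algorithm which uses local information.

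## 1. Introduction

Descent methods for a Lipschitz function $f$ commonly replace the gradient by the bundle $\partial_\delta f(x)$, the convex hull of the generalized gradients [C1] at points within distance $\delta$ of $x$, see [G1]. If the bundle contains a vector of norm at most $\varepsilon$, then $x$ is called $(\delta,\varepsilon)$-stationary. Otherwise, a step of length $\delta$ reduces $f$ by at least $\delta\varepsilon$. Polak and Mayne [P1] showed that this construction and a number of specialized ones fit a single algorithm model, consisting of a direction finding map, a sufficient decrease step, and a rule for driving the radius to zero. They observed that the bundle version had been implemented only for convex and semi-smooth functions. Their theory is asymptotic, and does not say how much work a given reduction of the radius requires.

Implementations for general Lipschitz functions are now available [Z1, D1, T1]. They are randomized, as they must be if their cost is not to depend on the dimension [J1]. They spend $O(L^2/\varepsilon^2)$ evaluations on each of $O(\Delta/\delta\varepsilon)$ steps, and the same total, $O(\Delta L^2/\delta\varepsilon^3)$, is obtained in [C3] from noisy gradients. A lower bound of order $L^2/\varepsilon^2$ was given in [K2]. Recently, Kornowski [K1] proved a lower bound of order $\Delta L^2/\delta\varepsilon^3$ for zero-respecting algorithms, under the hypothesis

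$$\varepsilon\le c\,\min\{L,\ \Delta/\delta,\ \delta L^2/\Delta\}. \tag{1.1}$$

The last term in (1.1) keeps $\delta$ above a multiple of $\varepsilon\Delta/L^2$. Thus the case of a small radius has remained open.

In this paper we determine the cost without this last restriction. Let

$$\omega\triangleq\frac{\varepsilon}{L}\sqrt{\ln\Big(2+\frac{\Delta}{L\delta}\Big)}. \tag{1.2}$$

We show that for $\varepsilon\le c\min\{L,\Delta/\delta\}$, the dimension-free randomized complexity $\mathcal C$ satisfies

$$c\,\frac{\Delta L^2}{\delta\varepsilon^3}\,e^{-C\omega}\ \le\ \mathcal C\ \le\ C\,\frac{\Delta L^2}{\delta\varepsilon^3}\,e^{-c\omega}. \tag{1.3}$$

Here and below, $c$ and $C$ denote positive absolute constants. Consequently, the familiar rate is optimal up to a constant factor exactly when $\omega$ stays bounded, which allows radii that are exponentially small in $L^2/\varepsilon^2$. Beyond that range it can be beaten. For fixed $L,\Delta,\varepsilon$, the cost is $\delta^{-1}\exp\{-\Theta(\sqrt{\ln(1/\delta)})\}$.

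The upper bound is proved in Section 2. It exploits the classical fact that a Lipschitz curve is nearly straight at most places and scales, see e.g. [D3]. Our way of charging forks in a random path to a quadratic energy is related to Markov convexity [L1]. The lower bound, proved in Section 3, rests on a new min-max function whose Lipschitz constant does not grow with the length of its descent paths. The devices used to hide this function from an algorithm have precedents: staggered offsets in [N1], medians which release one coordinate at a time in [K1], and random rotations with a radial contraction in [C2]. Constraints are treated briefly in Section 4.

## 2. Unconstrained Optimization

We consider the problem

$$\min_{x\in\mathbb R^n}f(x), \tag{2.1}$$

where $f$ is $L$-Lipschitz in the Euclidean norm and $f(0)-\inf f\le\Delta$. With $B(x,\delta)$ the closed ball and $\partial f$ the generalized gradient, let

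$$\partial_\delta f(x)\triangleq\operatorname{co}\bigcup_{x'\in B(x,\delta)}\partial f(x'). \tag{2.2}$$

We denote by $\mathcal C=\mathcal C(L,\Delta,\delta,\varepsilon)$ the least number with the following property. For every $n$ there is a randomized algorithm which, for every such $f$, makes at most $\mathcal C$ queries and outputs a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$.

Our upper bound uses only values of $f$, and gradients at points of differentiability. Our lower bound allows any *local* oracle, i.e., one which gives the same answer for any two functions that agree near the query point.

**Definition 2.1:** Let $0<\alpha\le L$. A *$(\delta,\alpha)$-descent procedure* is a possibly randomized procedure which, given $x$, either stops the computation at $x$ or returns a vector $d$ such that

$$\|d\|\le\delta,\qquad f(x+d)-f(x)\le-\alpha\delta. \tag{2.3}$$

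The following example is a variant of the procedures in [Z1, D1]. We include its analysis for completeness.

**Procedure 2.1.**

Data: $x\in\mathbb R^n$, $\delta>0$, $\varepsilon\in(0,L]$.

Step 0: Draw $x'$ uniformly from $B(x,\delta)$ and set $g=\nabla f(x')$.

Step 1: If $\|g\|\le\varepsilon$, stop.

Step 2: Draw $h$ uniformly from $B(0,1)\cap B(-g/\|g\|,\varepsilon/4L)$. If $f(x+\delta h)-f(x)\le-\delta\varepsilon/4$, return $d=\delta h$.

Step 3: Draw $t$ uniformly from $[0,1]$ and set $\xi=\nabla f(x+t\delta h)$. Replace $g$ by $g+(\|g\|^2/8L^2)(\xi-g)$ and go to Step 1.

**Proposition 2.1:** Procedure 2.1 is a $(\delta,\varepsilon/4)$-descent procedure. It stops only at $(\delta,\varepsilon)$-stationary points, and its expected number of queries is at most $CL^2/\varepsilon^2$.

**Proof:** By the theorems of Rademacher and Fubini, the required gradients exist almost surely. Clearly $g\in\partial_\delta f(x)$ throughout. When Step 3 is reached, integration along the segment gives $\mathbb E\langle\xi,h\rangle\ge-\varepsilon/4$, and hence $\mathbb E\langle\xi,g\rangle\le\varepsilon\|g\|/2\le\|g\|^2/2$. Step 3 therefore reduces $\|g\|^2$ by at least $\|g\|^4/16L^2$ in expectation. By concavity, and because $\|g\|>\varepsilon$, it reduces $-1/(\|g\|^2+\varepsilon^2)$ by at least $1/64L^2$ in expectation. This quantity lies in $[-\varepsilon^{-2},0]$, so the expected number of passes through Step 3 is at most $64L^2/\varepsilon^2$. ∎

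We now state an algorithm model which accelerates any descent procedure. A step of level $k$ normally consists of two steps of level $k-1$. Occasionally the second one is not computed, and a copy of the first is used instead.

**Algorithm Model 2.1.**

Parameters: A $(\delta,\alpha)$-descent procedure $S_0$, with $\Delta\ge2L\delta$; $K=\lfloor\log_2(\Delta/L\delta)\rfloor$; $\pi=\alpha/(4L\sqrt K)$.

Subprocedure $S_k(x)$, $1\le k\le K$: Compute $d_1=S_{k-1}(x)$. With probability $\pi$, return $2d_1$. Otherwise compute $d_2=S_{k-1}(x+d_1)$ and return $d_1+d_2$.

Data: $x_0=0$.

Step 0: Set $i=0$.

Step 1: Set $x_{i+1}=x_i+S_K(x_i)$. If any call of $S_0$ stops, output the point at which it stopped and terminate.

Step 2: Set $i=i+1$ and go to Step 1.

All calls use fresh random numbers. We assign to a call $S_k(x)$ the score

$$E\triangleq\begin{cases}f(x+d)-f(x)+\dfrac{\alpha\|d\|^2}{4\cdot2^k\delta}&\text{if it returns }d,\\[2mm]-4L\,2^k\delta&\text{if it stops.}\end{cases} \tag{2.4}$$

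**Lemma 2.1:** For every $x$ and $0\le k\le K$, the score of $S_k(x)$ satisfies

$$\mathbb E\,E\le2^k\delta\,\alpha\Big(-\frac34+\frac{k}{4K}\Big). \tag{2.5}$$

**Proof:** For $k=0$ this follows from (2.3) and $\alpha\le L$. Let $k\ge1$ and $\ell=2^k\delta$. Note that $S_k$ returns vectors of norm at most $\ell$, and that $\pi\le1/4$.

For the analysis, we execute the second call $S_{k-1}(x+d_1)$ even when its result is not used. Let $E'$ and $E''$ be the scores of the two calls, with $E''\triangleq-2L\ell$ if the first one stops. By induction, both satisfy (2.5) with $k-1$ in place of $k$. Let $\bar E$ be the average of $E$ over the decision to double, with the two calls held fixed. It suffices to show that

$$\bar E\le E'+E''+\ell\alpha/4K. \tag{2.6}$$

If the first call stops, then $E=E'+E''$. If only the second call stops, then

$$\bar E\le-4L\ell(1-\pi)+\tfrac54L\ell\pi\le-\tfrac52L\ell\le E'+E''.$$

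Suppose that neither call stops, and let $t=\|d_1-d_2\|/\ell$. Without doubling, the parallelogram law gives $E=E'+E''-\alpha\ell t^2/4$. For the doubled step we use

$$f(x+2d_1)\le f(x+d_1+d_2)+L\ell t,\qquad\|d_1\|^2-\|d_2\|^2\le\ell^2t,$$

which give $E\le E'+E''+\frac32L\ell t$. Hence

$$\bar E-E'-E''\le\ell\Big(\frac32\pi Lt-\frac3{16}\alpha t^2\Big)\le\frac{3\ell\pi^2L^2}{\alpha}\le\frac{\ell\alpha}{4K}.\qquad∎$$

**Theorem 2.1:** If $\Delta\ge2L\delta$, then Algorithm Model 2.1 terminates almost surely, and its expected number of calls of $S_0$ is at most

$$\frac{10\Delta}{\alpha\delta}\exp\Big(-\frac{\alpha\sqrt K}{8L}\Big). \tag{2.7}$$

**Proof:** Let $\tau$ be the number of calls of $S_K$. For any $m$, the scores of the first $\min\{\tau,m\}$ calls have sum at least $-\Delta-4L2^K\delta\ge-5\Delta$. By Lemma 2.1, each has conditional expectation at most $-\alpha2^K\delta/2$. Letting $m\to\infty$, we obtain $\mathbb E\tau\le10\Delta/(\alpha2^K\delta)$. From any starting point, $S_K$ makes on average at most $(2-\pi)^K\le2^Ke^{-\pi K/2}$ calls of $S_0$. The product of these bounds is (2.7). ∎

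**Corollary 2.1:** If $\varepsilon\le\min\{L,\Delta/\delta\}$, then the upper bound in (1.3) holds.

**Proof:** For $\Delta\ge2L\delta$, combine Theorem 2.1, Proposition 2.1 and Markov's inequality. Otherwise $\omega\le2$, and plain iteration of Procedure 2.1 stops within $1+4\Delta/\delta\varepsilon$ calls. ∎

Theorem 2.1 does not depend on how the directions are found. Thus it applies to the specialized maps in [P1] whenever they yield steps satisfying (2.3). It also applies to the gradient method. If $f$ is $L$-Lipschitz and $\nabla f$ is $\beta$-Lipschitz, then a normalized gradient step, with the stopping test $\|\nabla f(x)\|\le\varepsilon$, is an $(\varepsilon/\beta,\varepsilon/2)$-descent procedure.

## 3. Lower Bounds

We now show that the gain in (2.7) cannot be improved, except for constants.

**Theorem 3.1:** There are absolute constants $c,C>0$ such that the lower bound in (1.3) holds, for every local oracle, whenever $\varepsilon\le c\min\{L,\Delta/\delta\}$.

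We first construct a function on which descent always remains possible with the help of one new coordinate. We then arrange that each coordinate takes about $L^2/\varepsilon^2$ queries to discover.

We say that $F$ *decreases at rate $a$ along $h$* on an open ball if $F(y+th)\le F(y)-at$ whenever $t>0$ and both points lie in the ball. For Lipschitz $F$, it suffices that $\langle\nabla F,h\rangle\le-a$ almost everywhere on the ball. The property is preserved by maxima and minima.

Let $\theta\in(0,1/4]$, let $N\ge1$ and $K\ge3$ be integers, and set $A\triangleq\exp(\theta\sqrt K)$. We assume that

$$1+3A^2\theta^2N<2^{K-1}. \tag{3.1}$$

Let $e_i$ be the unit vectors of $\mathbb R^N$, let $P_j$ be the projection onto the first $j$ coordinates, and let $T_i\triangleq I-P_{i-1}$. The parts $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$, like all maxima and inequalities between vectors, are taken coordinatewise. For $y\in\mathbb R^N$ we define

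$$v_i(y)\triangleq(e_i+T_iy)_+\ \ (1\le i\le N),\qquad v_{N+1}\triangleq0,\qquad\rho_i(y)\triangleq\sqrt{\theta^{-2}+\|v_i(y)\|^2}. \tag{3.2}$$

Each $\rho_i$ is continuously differentiable and $1$-Lipschitz, with $\nabla\rho_i=v_i/\rho_i\ge0$. Let $r_k\triangleq2^k/\theta$. We say that the index $i$ has *level* $k$ at $y$ if $r_k\le\rho_i(y)<r_{k+1}$.

For $s=(s_0,\dots,s_{K-1})$, let $p_k\triangleq s_k+\dots+s_{K-1}$, with $p_k\triangleq0$ for $k\ge K$, and let $p(r)\triangleq p_k$ on $[r_k,r_{k+1})$. Note that $A^{-1}\le e^{p(r)}\le A$ when $\|s\|\le\theta$. We define

$$\phi_i(s,y)\triangleq\int_{\rho_i(y)}^{r_K}e^{p(r)}dr-\sum_{k<K}r_kp_k-3A\theta i, \tag{3.3}$$

$$\Phi(y)\triangleq\min_{\|s\|\le\theta}\ \max_{1\le i\le N+1}\phi_i(s,y),\qquad F(y)\triangleq\Phi(y)+\|y_-\|. \tag{3.4}$$

Each $\phi_i$ is convex in $s$. For $\|s\|\le\theta$, it is $A$-Lipschitz and nonincreasing in $y$.

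The minimization over $s$ has the following purpose. With $s=0$, indices of all $K$ levels could be active together, and the average of their gradients would have norm $O(K^{-1/2})$. We shall see that with the minimizing $s$, either level $0$ carries a fixed share of the weight, or $\|s\|=\theta$ and $s$ itself supplies a descent direction.

**Proposition 3.1:** a) $F$ is $43$-Lipschitz and nonincreasing in each coordinate, and $F(0)-\inf F\le3A\theta N$.

b) Suppose that $y=P_jy$ with $0\le j<N$. Then there is a vector $h=P_{j+1}h\ge0$, with $\|h\|\le1$, along which $F$ decreases at rate $\theta/4000$ on the open ball of radius $1/(20A)$ about $y$.

The proof depends on three facts about the multipliers in (3.4). Fix any $y\in\mathbb R^N$ and a minimizer $s$. By convexity, there are weights $w_i\ge0$, with sum $1$ and supported on the active indices, and a number $\lambda\ge0$, which vanishes unless $\|s\|=\theta$, such that $s$ minimizes

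$$\sum_iw_i\phi_i(\cdot,y)+\frac\lambda2\big(\|\cdot\|^2-\theta^2\big) \tag{3.5}$$

over $\mathbb R^K$, with value $\Phi(y)$.

An active index satisfies $\phi_i\ge\phi_{N+1}$. Hence $\rho_i\le r_0+3A^2\theta N<r_{K-1}$, by (3.1). Let $m_k$ be the total weight of the indices of level $k$, so that $m_k=0$ for $k\ge K-1$. We define

$$W_k\triangleq\frac1{r_k}\int_{r_k}^{r_{k+1}}\sum_{i:\rho_i\le r}w_i\,dr,\qquad\gamma_k\triangleq e^{p_k}W_k,\qquad\nu_k\triangleq e^{p_k}m_k, \tag{3.6}$$

and we set $s_{-1}=W_{-1}=\gamma_{-1}=0$. Then

$$m_0+\dots+m_{k-1}\le W_k\le m_0+\dots+m_k. \tag{3.7}$$

In particular, $W_k$ is nondecreasing, $\gamma_{K-1}=e^{s_{K-1}}$ and $\gamma_K=1$. As a function of $s$, the sum $\sum w_i\phi_i$ differs by a constant from $\sum_{k<K}r_k(W_ke^{p_k}-p_k)$. The optimality condition for (3.5) is therefore

$$\lambda s_k=\sum_{j=0}^kr_j(1-\gamma_j),\quad\text{or equivalently}\quad\lambda(s_k-s_{k-1})=r_k(1-\gamma_k),\qquad0\le k<K. \tag{3.8}$$

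**Fact 3.1:** For $0\le k<K$ we have $s_k\ge0$, $\gamma_k<2$ and $\gamma_k\le\nu_0+\dots+\nu_k$. For $0\le k\le K-2$,

$$\nu_k\le\gamma_{k+1}-\gamma_{k-1}+3(s_{k-1}+s_k), \tag{3.9}$$

$$\gamma_{k+1}-\gamma_k\le\nu_k+\nu_{k+1}-\tfrac12s_k\gamma_k. \tag{3.10}$$

**Proof:** Since $W_k$ is nondecreasing, $\gamma_{k+1}\ge e^{-s_k}\gamma_k$. If $\lambda=0$, then all $\gamma_k=1$ by (3.8), and so $s\ge0$.

Let $\lambda>0$, and suppose that $k$ is the first index with $s_k<0$. Then $\gamma_k>1$ by (3.8). This gives $\gamma_{k+1}>1$, which in turn gives $s_{k+1}<s_k<0$ if $k+1<K$. Continuing, we reach $\gamma_K>1$, a contradiction.

Thus $s\ge0$, and (3.8) yields $r_k(\gamma_k-1)\le\sum_{j<k}r_j<r_k$, i.e., $\gamma_k<2$. Since $p_k$ is nonincreasing, (3.7) gives $\gamma_k\le\nu_0+\dots+\nu_k$.

Next, (3.7) gives

$$\nu_k\le e^{p_k}(W_{k+1}-W_{k-1})=e^{s_k}\gamma_{k+1}-e^{-s_{k-1}}\gamma_{k-1},$$

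and (3.9) follows because $0\le s_j\le1/4$ and $\gamma_j<2$. Finally,

$$\gamma_{k+1}-\gamma_k=e^{p_{k+1}}(W_{k+1}-W_k)-(1-e^{-s_k})\gamma_k,$$

and $W_{k+1}-W_k\le m_k+m_{k+1}$. This gives (3.10). ∎

We call $y$ *regular* if $\Phi$ is differentiable at $y$ and no $\rho_i(y)$ belongs to $\{r_1,\dots,r_K\}$. Almost every point is regular, because $\nabla\rho_i\ne0$ wherever $\rho_i>r_0$.

**Fact 3.2:** At a regular point,

$$\nabla\Phi(y)=-\sum_iw_i\,e^{p(\rho_i)}\,v_i/\rho_i,\qquad\|\nabla\Phi(y)\|\le42. \tag{3.11}$$

**Proof:** The function $\Phi_w(y')\triangleq\min_{\|s'\|\le\theta}\sum w_i\phi_i(s',y')$ is a minorant of $\Phi$ which agrees with it at $y$. Its minimizer at $y$ is unique, since (3.5) is strictly convex: either $\lambda>0$, or all $W_k>0$ by (3.8). By Danskin's theorem [D2], $\Phi_w$ is differentiable at $y$, with the gradient shown in (3.11). Hence $\Phi$ has the same gradient.

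We next show that the Euclidean norm of $\nu=(\nu_k)$ is at most $12$. Let $l\ge0$ be the least integer with $r_l\ge\lambda\theta$. In the sums below, indices are restricted to the ranges in Fact 3.1.

For $k<l$, (3.8) gives $s_k\le2r_k/\lambda$, so that $\sum_{k\le l}s_k\le5\theta$. Summing (3.9), we get

$$\sum_{k\le l}\nu_k\le4+30\theta\le11.5.$$

For $j\ge l$, (3.8) gives $|\gamma_j-1|\le\lambda\theta/r_j\le2^{l-j}$. Hence, for $k>l$,

$$\nu_k\le\tfrac52\,2^{l-k}+3(s_{k-1}+s_k).$$

These terms have Euclidean norm at most $3$, and so $\|\nu\|\le12$.

Finally, let $i<j$ and $a=\|(T_jy)_+\|$. Then $a\le\min\{\rho_i,\rho_j\}$, and

$$\langle v_i,v_j\rangle\le a(a+1)\le2\min\{\rho_i,\rho_j\}^2.$$

The resulting bound also holds for $i=j$. Thus indices of levels $k$ and $k'$ satisfy $\langle v_i/\rho_i,v_j/\rho_j\rangle\le4\cdot2^{-|k-k'|}$. Consequently,

$$\|\nabla\Phi(y)\|^2\le4\sum_{k,k'}2^{-|k-k'|}\nu_k\nu_{k'}\le12\|\nu\|^2\le42^2.\qquad∎$$

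**Fact 3.3:** Suppose that $\nu_0<1/8$. Then $\lambda\ge7/(8\theta^2)$ and $\|s\|=\theta$. Moreover, with $q\triangleq2/3$,

$$s_k\le21\,\sigma_k\quad(0\le k<K),\qquad\text{where }\ \sigma_k\triangleq\sum_{j\ge1}q^{|j-k|}\nu_j. \tag{3.12}$$

**Proof:** Since $\gamma_0\le\nu_0$, we have $\lambda s_0\ge\frac78r_0$. This proves the first two assertions.

Call $k\le K-2$ *good* if $s_{k+1}\le\frac32s_k$. Since $\gamma_{K-1}\ge1$, (3.8) gives $s_{K-1}\le s_{K-2}$, so $K-2$ is good.

Let $k$ be good. Using $r_{j+1}=2r_j$ in (3.8), we find that

$$\sum_{j=0}^kr_{j+1}(\gamma_{j+1}-\gamma_j)=r_0(1-\gamma_0)+\lambda(2s_k-s_{k+1})\ge\tfrac12\lambda s_k\ge\tfrac12r_k(1-\gamma_k)_+.$$

Dividing by $r_{k+1}$ and applying (3.10), we obtain

$$\sum_{j=0}^k2^{j-k}(\nu_j+\nu_{j+1})\ge\tfrac12s_k\gamma_k+\tfrac14(1-\gamma_k)_+\ge\tfrac12s_k.$$

Hence $s_k\le3\sum_{j=0}^{k+1}2^{j-k}\nu_j$.

To remove the term $j=0$, we claim that $\nu_1+\dots+\nu_{k+1}\ge1/8$. Otherwise $\gamma_{k+1}<1/4$, and (3.8) gives $\lambda(s_{k+1}-s_k)>\frac34r_{k+1}>\frac34\lambda s_k$, so that $k$ is not good. Thus $\nu_0\le\nu_1+\dots+\nu_{k+1}$, and

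$$s_k\le\tfrac92\sum_{j=1}^{k+1}2^{j-k}\nu_j\le14\,\sigma_k.$$

If $k\le K-2$ is not good and $k'$ is the next good index, then $s_k\le q^{k'-k}s_{k'}\le14q^{k'-k}\sigma_{k'}\le14\sigma_k$. Lastly, $s_{K-1}\le s_{K-2}\le14\sigma_{K-2}\le21\sigma_{K-1}$. ∎

**Proof of Proposition 3.1:** a) Monotonicity is clear, and the Lipschitz bound follows from Fact 3.2. Taking $s=0$ gives $\Phi\le r_K-r_0-3A\theta$. Taking $i=N+1$ and using $e^p-p\ge1$ gives $\Phi\ge r_K-r_0-3A\theta(N+1)$. These bounds give the stated gap.

b) Suppose first that $\|y_-\|\ge1/8$, and take $h=y_-/\|y_-\|$. On the ball, the second term of $F$ decreases along $h$ at rate $3/7$, and $\Phi$ does not increase.

Now suppose that $\|y_-\|<1/8$. Let $t_i\triangleq\|T_iy_+\|$, which is nonincreasing in $i$. Let $i_0$ be the last index with $t_i\ge1$. For $k\ge1$, let $i_k$ be the last index with $t_i\ge r_k/2$. For $k\ge0$ put $h_k\triangleq T_{i_k}y_+/t_{i_k}$. When no such index exists, we set $i_k=0$ and $h_k=0$.

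Let $\bar s$ be a minimizer in (3.4) at $y$, and define

$$V_k\triangleq\frac1{5\theta}\sum_lq^{|k-l|}\bar s_l,\qquad h\triangleq\tfrac12\max\{e_{i_0+1},\,h_0,\,V_1h_1,\dots,V_{K-1}h_{K-1}\}. \tag{3.13}$$

We have $\bar s\ge0$ by Fact 3.1. Since $\sum_{l\in\mathbb Z}q^{|l|}=5$, we have $\sum V_k^2\le1$, and so $\|h\|\le1$. Since $i_0\le j$, we have $h=P_{j+1}h\ge0$.

Let $y'$ be a regular point of the ball. From now on, $v_i,\rho_i,s,w,\lambda$ and $\nu$ refer to $y'$. Note that $\|v_i\|\le t_i+1.05$.

First, no index $i>i_0+1$ is active. Indeed, $\|v_{i_0+1}\|<2.05$ gives $\rho_{i_0+1}-r_0<3\theta$, and therefore $\phi_i-\phi_{i_0+1}\le A(\rho_{i_0+1}-r_0)-3A\theta<0$.

For $i\le i_0$ we have $\langle v_i,h_0\rangle\ge\langle y'_+,h_0\rangle\ge t_{i_0}-1/20\ge3/4$. For $i=i_0+1$ we have $\langle v_i,e_i\rangle\ge1-1/8-1/20\ge3/4$. Hence every active index of level $0$ satisfies $\langle v_i/\rho_i,2h\rangle\ge3\theta/8$.

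If $i$ has level $k\ge1$, then $\|v_i\|\ge(\sqrt3/2)r_k$. Since $r_k\ge8$, it follows that $t_i\ge r_k/2$, i.e., $i\le i_k$. Therefore $\langle v_i,h_k\rangle\ge t_{i_k}-1/20\ge r_k/4$, and $\langle v_i/\rho_i,2h\rangle\ge V_k/8$.

Substituting these estimates into (3.11), we obtain

$$-\langle\nabla\Phi(y'),h\rangle\ge\frac{3\theta}{16}\nu_0+\frac1{16}\sum_{k\ge1}V_k\nu_k. \tag{3.14}$$

If $\nu_0\ge1/8$, the right side exceeds $\theta/4000$. Otherwise Fact 3.3 applies at $y'$. The function (3.5), formed at $y'$, is $\lambda$-strongly convex and has minimum value $\Phi(y')$ at $s$. Since the $\phi_i$ are $A$-Lipschitz in $y$, its value at $\bar s$ is at most $\Phi(y)+1/20\le\Phi(y')+1/10$. Hence

$$\|\bar s-s\|^2\le\frac1{5\lambda}\le\frac{\theta^2}4,$$

and so $\langle\bar s,s\rangle\ge\theta^2/2$. By (3.12),

$$\sum_{k\ge1}V_k\nu_k=\frac1{5\theta}\sum_l\bar s_l\sigma_l\ge\frac{\langle\bar s,s\rangle}{105\,\theta}\ge\frac\theta{210}.$$

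Thus the right side of (3.14) again exceeds $\theta/4000$. Since the second term of $F$ does not increase along $h$, the proof is complete. ∎

We next delay the discovery of each coordinate. Let

$$\varepsilon_0\triangleq\frac\theta{4000},\quad\delta_0\triangleq\frac1{64A},\quad J\triangleq\lfloor\varepsilon_0^{-2}\rfloor,\quad M\triangleq NJ,\quad\kappa\triangleq\frac{\varepsilon_0\delta_0}{20\sqrt N(M+1)}.$$

We use the variables $u=(y,z)\in\mathbb R^N\times\mathbb R^M$, with the convention $z_{M+1}=0$. For $1\le m\le M+1$, let $j(m)\triangleq\lfloor(m-1)/J\rfloor$. Let $\chi(t)$ equal $1$ for $t\le\delta_0/(2\sqrt N)$ and $0$ for $t\ge\delta_0/\sqrt N$, and let it be affine in between. We define

$$G_m(u)\triangleq F(P_{j(m)}y)-z_m,\qquad b_m(u)\triangleq m\kappa\,\chi\big(\|y-P_{j(m-1)}y\|_\infty\big)\quad(m\ge2\text{ for }b_m),$$

$$\Psi_1\triangleq G_1,\qquad\Psi_m\triangleq\operatorname{median}\{G_m-b_m,\ \Psi_{m-1},\ G_m+b_m\},\qquad\Psi\triangleq\Psi_{M+1}. \tag{3.15}$$

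Each $b_m$ is $(\varepsilon_0/10)$-Lipschitz, so $\Psi$ is $45$-Lipschitz. Since $|\Psi(u)-F(y)|\le(M+1)\kappa$, we have $\Psi(0)-\inf\Psi\le4A\theta N$.

For $1\le m\le M$, let $\Pi_m$ be the projection which retains $y_1,\dots,y_{j(m)}$ and $z_1,\dots,z_m$, and let $\Pi_0=0$. We define the open sets

$$Z_m\triangleq\{u\mid\|y-P_{j(m)}y\|<\kappa/50,\ \ |z_l|<\kappa/50\text{ for all }l\ge m\}.$$

**Proposition 3.2:** a) $\Psi(u)=\Psi(\Pi_mu)$ for all $u\in Z_m$.

b) For every $u\in Z_M$ there is a vector $d$, with $\|d\|\le\sqrt2$, along which $\Psi$ decreases at rate $0.9\,\varepsilon_0$ on the open ball of radius $\delta_0$ about $u$.

**Proof:** a) On $Z_m$ we have $|G_l-G_m|<\kappa$ and $b_l=l\kappa$ for all $l>m$. Also $|\Psi_m-G_m|\le m\kappa$. Hence $|\Psi_m-G_l|<b_l$, and induction on $l$ gives $\Psi=\Psi_m$ on $Z_m$. Passing from $u$ to $\Pi_mu\in Z_m$ changes none of the $G_l$ and $b_l$ with $l\le m$, because the discarded coordinates of $y$ are smaller than $\delta_0/(2\sqrt N)$ in absolute value.

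b) Let $j$ be the least index with $\|y-P_jy\|\le2\delta_0$. Since $u\in Z_M$, we have $j<N$. Let $m_0=jJ+1$. If $j\ge1$, then $\|y'-P_{j-1}y'\|>\delta_0$ throughout the ball, so $b_{m_0}$ vanishes there. Thus, for any $j$, $\Psi_{m_0}=G_{m_0}$ on the ball. It follows that $\Psi$ is formed there by maxima and minima from $G_{m_0}$ and the functions $G_m\pm b_m$ with $m>m_0$.

Let $h$ be given by Proposition 3.1 b) at $P_jy$. Let $d=(h,\zeta)$, where $\zeta_m=J^{-1/2}$ if $j(m)=j$, and $\zeta_m=0$ otherwise.

If $j(m)=j$, then $G_m$ decreases along $d$ at rate $J^{-1/2}\ge\varepsilon_0$, because $F$ is nonincreasing and $h\ge0$. If $j(m)>j$, then $P_{j(m)}y'$ stays within $3\delta_0<1/(20A)$ of $P_jy$ and moves with velocity $h$. Hence $G_m$ again decreases at rate $\varepsilon_0$. The terms $b_m$ reduce these rates by at most $\varepsilon_0/10$. ∎

**Proof of Theorem 3.1:** (a) *Embedding.* To deal with unbounded queries, we use the perspective

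$$H(u,a)\triangleq a\,[\Psi(u/a)-\inf\Psi],\qquad a>0.$$

It is nonnegative and $45$-Lipschitz in $u$. We claim that it is also Lipschitz in $a$, with some finite constant $C_0$ that does not depend on $u$.

Indeed, $\Phi$ is bounded. So is $\langle\nabla\Phi(y),y\rangle$, by (3.11), since $|\langle v_i,y\rangle|\le\rho_i^2+\rho_i$ and active indices have $\rho_i<r_K$. Hence $a\Phi(y/a)$ is Lipschitz in $a$, uniformly in $y$. The same is true of $a\chi(t/a)$. The remaining terms in (3.15) are positively homogeneous, and medians commute with multiplication by $a$. This proves the claim.

Let $R\ge15C_0/\varepsilon_0$ be positive and let $a(x)\triangleq1+\|x\|/R$. For an $n\times(N+M)$ matrix $U$ with orthonormal columns, we define

$$f_U(x)\triangleq H(U^Tx,a(x)),\qquad u(x)\triangleq U^Tx/a(x). \tag{3.16}$$

Then $f_U$ is $50$-Lipschitz and $f_U(0)-\inf f_U\le4A\theta N$. The map $x\mapsto x/a(x)$ is $1$-Lipschitz and takes its values in $B(0,R)$.

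Suppose that $u(x)\in Z_M$, and take $d$ from Proposition 3.2 b). For $\|x'-x\|<\delta_0$ and small $t>0$,

$$f_U(x'+tUd)-f_U(x')\le-0.9\,\varepsilon_0t+\sqrt2\,C_0t/R\le-0.8\,\varepsilon_0t.$$

Every $\xi\in\partial_{\delta_0/2}f_U(x)$ therefore satisfies $\langle\xi,Ud\rangle\le-0.8\,\varepsilon_0$. Since $\|Ud\|\le\sqrt2$, the point $x$ is not $(\delta_0/2,\varepsilon_0/2)$-stationary.

(b) *Random rotation.* Consider an algorithm which makes at most $M-1$ queries. We may assume that it makes exactly $M-1$, and we regard its output as an $M$-th query. Draw $U$ uniformly, independently of the algorithm's random numbers. Let $x_1,\dots,x_M$ be the points generated when the $m$-th query is answered for the function

$$f_m(x)\triangleq H(\Pi_mU^Tx,a(x)).$$

Then $x_m$ depends on $U$ only through the columns retained by $\Pi_{m-1}$. Given these columns, each other column is uniform on the unit sphere of a subspace of dimension at least $n-N-M$. The corresponding coordinate of $u(x_m)$ thus has second moment at most $R^2/(n-N-M)$.

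For large $n$, Chebyshev's inequality shows that, with probability at least $3/4$, we have $u(x_m)\in Z_m$ for all $m\le M$. On this event, $f_m=f_U$ near $x_m$, by Proposition 3.2 a). Since the oracle is local, the $x_m$ are then the points which the algorithm generates on $f_U$, and by (a) its output is not stationary. Hence there is a $U$ for which the algorithm fails with probability at least $3/4$.

(c) *Choice of parameters.* Given $L,\Delta,\delta,\varepsilon$, we set

$$\theta=\frac{4\cdot10^5\,\varepsilon}{L},\qquad K=\Big\lceil\log_2\Big(2+\frac\Delta{L\delta}\Big)\Big\rceil+2,\qquad N=\Big\lfloor\frac{\Delta}{5\cdot10^6A^2\delta\varepsilon}\Big\rfloor.$$

For small $c$ we have $\theta\le1/4$. Then $A^2\le e^{\sqrt K/2}$, with $K\le\log_2(2+\Delta/\delta\varepsilon)+3$. Since $\Delta/\delta\varepsilon\ge1/c$, it follows that $N\ge1$ for small $c$. Also $3A^2\theta^2N\le\Delta/L\delta$, so (3.1) holds.

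Let $b=128A\delta$. The function $x\mapsto(Lb/50)f_U(x/b)$ is $L$-Lipschitz, and its gap is at most $(Lb/50)\,4A\theta N\le\Delta$. Its $(\delta,\varepsilon)$-stationary points correspond exactly to the $(\delta_0/2,\varepsilon_0/2)$-stationary points of $f_U$. The argument in (b) is unaffected by this scaling. Therefore

$$\mathcal C\ge NJ\ge c\,\frac{\Delta L^2}{\delta\varepsilon^3}\,e^{-2\theta\sqrt K}.$$

Since $2\theta\sqrt K\le C\omega$, the proof is complete. ∎

## 4. Constrained Optimization

Consider now the problem

$$\min\{f^0(x)\mid\psi(x)\le0\}, \tag{4.1}$$

where $f^0$ and $\psi$ are $L$-Lipschitz. Several constraints are covered by letting $\psi$ be their maximum. Because a doubled step may leave the feasible set, we use an exact penalty. We need a quantitative form of the constraint qualification in [P1].

**Assumption 4.1:** There is an $\eta\in(0,L]$ such that $\|\xi\|\ge\eta$ whenever $\psi(x)>0$ and $\xi\in\partial_\delta\psi(x)$.

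**Corollary 4.1:** Suppose that Assumption 4.1 holds. Let $\mu=3L/\eta$ and $f=f^0+\mu\psi_+$, and suppose that $f(0)-\inf f\le\Delta$ and $\varepsilon\le\min\{L,\Delta/\delta\}$. With probability at least $1/2$, and within the upper bound in (1.3) with $L$ replaced by $(1+\mu)L$, one can find a point $x$ such that $B(x,\delta)$ contains a feasible point and

$$\|\xi^0+\mu'\xi\|\le\varepsilon \tag{4.2}$$

for some $\xi^0\in\partial_\delta f^0(x)$, $\xi\in\partial_\delta\psi(x)$ and $\mu'\in[0,\mu]$, with $\mu'=0$ if all of $B(x,\delta)$ is feasible.

**Proof:** Apply the algorithm of Corollary 2.1 to $f$. Almost everywhere, $\nabla f$ equals $\nabla f^0+\mu\nabla\psi$ where $\psi>0$, and $\nabla f^0$ elsewhere. The final vector $g$ in Procedure 2.1 is a convex combination of such gradients, and hence it has the form in (4.2). If $B(x,\delta)$ contained no feasible point, we would have $\mu'=\mu$ and $\|g\|\ge\mu\eta-L>\varepsilon$, a contradiction. ∎

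The case $\psi\equiv-1$ is the unconstrained problem. Hence, when $L/\eta$ is bounded and the hypothesis of Theorem 3.1 holds, this estimate is sharp in the same sense as (1.3).

## 5. Conclusion

We have determined the dimension-free randomized complexity of finding $(\delta,\varepsilon)$-stationary points for all $\varepsilon\le c\min\{L,\Delta/\delta\}$, up to absolute constants in the leading factor and in the exponent. Computing a new direction at every step is optimal until $\ln(\Delta/L\delta)$ reaches the order of $L^2/\varepsilon^2$. For smaller radii, random doubling of steps is better, and it attains the optimal order of the exponent. The saving appears only at very small radii, and the lower bound uses spaces of high dimension. The best constant in the exponent has not been identified.
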